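# Edge-Weighted Online Bipartite Matching with Exponentially Many Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that solves online bipartite matching may have many policies at hand, some designed manually and some learned, without knowing which suits the current input. Online switching can keep a learned policy competitive against one expert, but how to incorporate many experts was left open. In this paper, we study edge-weighted matching with free disposal and large capacities. We prove that the optimal competitive ratio against the best of $k$ arbitrary experts is
$$1-\frac1e+\Theta\Big(\frac1{\log k}\Big).$$
Thus a margin of $\varepsilon$ over the classical $1-1/e$ barrier can be guaranteed against $2^{\Theta(1/\varepsilon)}$ experts at once, whereas known reductions handle $O(1/\varepsilon)$. Our algorithm, POEM, is deterministic and runs in polynomial time. It also keeps a ratio as close to $1-1/e$ as desired against the offline optimum, at a proportional cost in the margin. The matching impossibility result holds for randomized algorithms on unweighted graphs. Finally, for vertex-weighted matching with unit capacities and no free disposal, we obtain a margin of $\Omega(1/\log^2k)$.

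## 1 Introduction

In online bipartite matching, items arrive one at a time and must be assigned immediately to offline items of limited capacity. The problem models ad display, recommendation and task assignment. Its worst case is well understood. The optimal competitive ratio is $1-1/e$ for unweighted graphs (Karp et al., 1990), for vertex weights (Aggarwal et al., 2011), and for edge weights with free disposal and large capacities (Feldman et al., 2009).

Policies trained by reinforcement learning (RL) can do much better on familiar inputs, but carry no guarantee elsewhere. Li, Yang and Ren (2023) addressed this with LOMAR, which follows an RL decision only when doing so cannot endanger a prescribed ratio against one expert algorithm. They asked how multiple RL models or experts can be incorporated. The question matters because training produces many models, and different models win on different inputs.

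Matching decisions are irreversible, so following the current leader does not work: the capacity that the leader needs may already be spent. Two generic approaches are available.

- One can keep only the edges proposed by the $k$ experts. Online items then have degree at most $k$, where the optimal fractional ratio for unweighted graphs is $1-(1-1/k)^k=1-1/e+\Theta(1/k)$ (Buchbinder et al., 2007; Azar et al., 2017).
- One can run a single-advice algorithm with a randomly chosen expert. This divides any advantage by $k$.

In both cases the benefit of having a good expert in the pool decays at least as fast as $1/k$.

In this paper, we show that the true decay is $1/\log k$. We propose POEM (Pricing with an Online Expert Mixture), which never follows a particular expert. It runs the classical primal-dual algorithm and adds a small bonus on capacity that a weighted mixture of the experts has already used. The mixture gives most weight to the experts against which the current guarantee is weakest. The main step of the analysis shows that experts who keep their weight cannot keep avoiding one another, and that their collisions produce the margin.

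We prove that the rate is optimal using $2^{O(d)}$ experts that simulate a hard instance of degree $d$. We then extend the method to unit capacities by adding the bonus to randomized ranking.

## 2 Related Works

Our base prices are those of Feldman et al. (2009), in the level-by-level form of Devanur et al. (2013a). Section 5 builds on Karp et al. (1990) and Aggarwal et al. (2011), and on the gain-sharing analysis of Devanur et al. (2013b). For edge weights with unit capacities, even the optimal ratio without experts is open. Fahrbach et al. (2020) passed $1/2$, and Farhadi and Hajiaghayi (2026) reached $0.6$.

Matching with one source of advice has been studied by Mahdian et al. (2007), Jin and Ma (2022), Spaeh and Ene (2023), Choo et al. (2025) and Lindermayr et al. (2026). The idea of favoring advised capacity through prices comes from this line of work. The last paper treats vertex-weighted fractional matching and achieves ratio $R\le 1-1/e$ against the optimum together with $1+R+\ln(1-R)$ against the advice. With a random one of $k$ experts as the advice, this certifies $R+(1+\ln(1-R))/k$, which never exceeds $1-1/e$ once $k\ge3$.

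Multiple predictions have been considered for online covering (Anand et al., 2022), and for scheduling and warm starts of offline matching (Dinitz et al., 2022). Blum and Burch (2000) combine online algorithms by multiplicative weights when one can move between their states at bounded cost. Matching permits no such move. We also use multiplicative weights (Freund and Schapire, 1997), but the losses are slacks in a primal-dual inequality.

The expression $1-(1-1/d)^d$ is also the optimal ratio when the input arrives in $d$ batches (Feng and Niazadeh, 2025). In the order of the margin, our result says that $k$ experts are as hard as $\log k$ batches. We know of no earlier guarantee with a margin of larger order than $1/k$.

## 3 Problem Formulation

### 3.1 Model

Each offline item $u\in\mathcal U$ has an integer capacity $c_u$. Online items $v=1,\dots,T$ arrive in sequence, and item $v$ reveals weights $w_{uv}\in[0,w_{\max}]$. The bound $w_{\max}$ is known, but $T$ is not. Each online item is irrevocably assigned to at most one offline item. With *free disposal*, $u$ earns the sum of the $c_u$ largest weights assigned to it.

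There are $k$ experts, which may be arbitrary online algorithms, including RL models. Each maintains its own virtual assignment. We see their decisions for $v$ before making ours. We write $R$ for our total reward, $R_i$ for that of expert $i$, and $\mathrm{OPT}$ for the offline optimum. Throughout,
$$\gamma=1-1/e,\qquad \Lambda=1+\ln k,\qquad c=\min_u c_u.$$

### 3.2 Objective

We extend the competitiveness notion of Li et al. (2023) to a pool of experts.

**Definition 1.** An algorithm is *$\rho$-competitive against $k$ experts* if there is a constant $B$ such that, for all instances and all choices of the experts,
$$\mathbb E[R]\ge\rho\max_{i\le k}R_i-B.$$

The expectation is over the algorithm's own randomness, if any. Let $\rho^*(k)$ be the supremum of the ratios achievable on instances with $w_{\max}=1$ and sufficiently large $c$. The constant $B$ and the capacity threshold may depend on $k$ and $\rho$, but not on the instance.

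The classical algorithm gives $\rho^*(k)\ge\gamma$ by ignoring the experts. Our goal is to find the order of $\rho^*(k)-\gamma$, and to attain it while remaining robust when every expert is poor.

## 4 Design of Online Pricing for Many Experts

### 4.1 Prices

A *slot* is a pair $s=(u,\omega)$ with $\omega\in(0,w_{\max}]$. Give the slots of $u$ the measure $d\mu=c_u\,d\omega$, and write $\langle f,f'\rangle=\int ff'\,d\mu$. Our *load* after item $v$ is
$$y_v(u,\omega)=\min\Big\{1,\ \frac{|\{v'\le v:\ v'\text{ is assigned to }u,\ w_{uv'}\ge\omega\}|}{c_u}\Big\}.$$
Our reward so far is then $Y_v=\int y_v\,d\mu$. Define the load $z_{i,v}$ of expert $i$ in the same way. The increments are
$$x_v=y_v-y_{v-1},\qquad a_{i,v}=z_{i,v}-z_{i,v-1}.$$

The classical price of a slot with load $y$ is $h(y)=1-e^{y-1}$. POEM keeps a distribution $p_v$ over the experts and computes the *popularity* $Q_v=\sum_ip_{i,v}z_{i,v-1}$ of each slot. Given parameters $\delta$ and $\kappa$, its bonus and price are
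$$b_v=\delta\cdot\mathbf 1\big[\,y_{v-1}<1\text{ and }(y_{v-1}\le\kappa\text{ or }Q_v\ge6\delta)\,\big],\qquad P_v=h(y_{v-1})+b_v.\tag{1}$$
Item $v$ goes to the offline item with the largest score $\int_0^{w_{uv}}P_v(u,\omega)\,d\omega$. We denote this largest score by $\beta_v$.

The two cases in (1) have different purposes. Load placed on a popular slot creates slack against the experts that have already used the slot, and this slack pays for the bonus. The bonus on nearly empty slots costs little in total. It prevents experts from avoiding the bonus by spreading over unused capacity.

### 4.2 Expert Weights

The slack gained against expert $i$ at step $v$ is
$$\ell_{i,v}=\beta_v-\langle h(y_{v-1}),a_{i,v}\rangle+\tfrac13\langle z_{i,v-1},x_v\rangle.\tag{2}$$
We use it as the loss of expert $i$, since an expert against which we already have much slack needs little attention.

The learning rate follows the scale of the reward. Given a further parameter $\lambda$, set
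$$\frac1{\eta_v}=\min\Big\{2^jw_{\max}:\ j\in\{1,2,\dots\},\ 2^jw_{\max}\ge\frac{3\delta\lambda Y_{v-1}}{\kappa}\Big\},\qquad p_{i,v}\propto\exp\Big(-\eta_v\sum_{v'}\ell_{i,v'}\Big).\tag{3}$$
A *phase* is a maximal run of steps with the same $\eta_v$. The sum in (3) is over the steps $v'<v$ of the current phase.

**Algorithm 1 (POEM).** The input is $\delta$. Set $\kappa=1/50$ and $\lambda=7\delta$. For each online item $v$:

1. Compute $p_v$ from (3) and $P_v$ from (1).
2. Assign $v$ to an offline item with the largest score.
3. Run the experts on $v$, update all loads, and record the losses (2).

All loads and prices are step functions with breakpoints at weights already seen, so the algorithm runs in polynomial time.

### 4.3 Competitive Analysis

We now state the guarantees. The proofs are in the appendix, and we have not optimized the constants.

**Theorem 4.1.** *Let $0<\delta\le10^{-6}/\Lambda$ and $c\ge100/\delta$. On every instance and for any $k$ experts, POEM satisfies both*
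$$R\ge(\gamma-\delta)\,\mathrm{OPT}\qquad\text{and}\qquad R\ge\Big(\gamma+\frac{\delta}{50}\Big)\max_iR_i-4\Lambda w_{\max}.$$

The parameter $\delta$ controls a tradeoff. Giving up $\delta$ against the optimum buys a margin of order $\delta$ against each of $2^{\Omega(1/\delta)}$ experts, at an exchange rate that does not depend on $k$.

The next theorem shows that the size of the pool cannot be improved, even if robustness against the optimum is dropped.

**Theorem 4.2.** *For every $k\ge2$ and $c\ge1$, there are $k$ deterministic experts and a distribution over instances with weights in $\{0,1\}$ and all capacities $c$, with the following properties. Every instance has $\max_iR_i=\mathrm{OPT}=c|\mathcal U|$. Every online algorithm, even a randomized or fractional one, has*
$$\mathbb E[R]\le\Big(\gamma+\frac{12}{\log_2k}\Big)\,c|\mathcal U|.$$

Take $\delta=10^{-6}/\Lambda$ in Theorem 4.1. In Theorem 4.2, let $c\to\infty$, which makes any additive constant negligible. This gives our main result.

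**Corollary 4.3.** *For $k\ge2$,* $\ \rho^*(k)=1-1/e+\Theta(1/\log k)$.

Since Theorem 4.1 holds on each instance, it also bounds the average reward. Under any distribution of instances, $\mathbb E[R]\ge(\gamma+\delta/50)\,\mathbb E[\max_iR_i]-4\Lambda w_{\max}$. Here the benchmark may select a different model for every instance.

## 5 Unit Capacities without Free Disposal

We next remove the assumption of large capacities in the vertex-weighted case, where all edges of $u$ have the same weight $w_u$. Free disposal plays no role here. Splitting each $u$ into $c_u$ copies, we may assume unit capacities.

The slots are now the offline items, with $\mu(u)=w_u$. The load $z_{i,v}(u)\in\{0,1\}$ records whether expert $i$ has matched $u$ by step $v$. The input and the experts do not depend on our random choices.

Draw independent ranks $\xi_u$ uniformly from $[0,1]$. At step $v$, each unmatched neighbor $u$ offers $w_u(h(\xi_u)+b_v(u))$, where $b_v(u)\in\{0,\delta\}$, and the highest offer wins. Let $x_v(u)$ be the probability that $v$ is matched to $u$, and let $y_v=\sum_{v'\le v}x_{v'}$. Let $\beta_v$ be the expected winning offer, counting zero if there is none.

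If expert $i$ matches $u$ for the first time at step $v$, put
$$\sigma_{i,v}=\beta_v+w_u\,\mathbb E\big[e^{\xi_u-1}\mathbf 1[u\text{ is matched by step }v]\big]-\gamma w_u.$$
If it matches no new offline item, put $\sigma_{i,v}=\beta_v$. The losses are
$$\ell_{i,v}=\sigma_{i,v}+\tfrac13\langle z_{i,v-1},x_v\rangle.\tag{4}$$

**Algorithm 2 (Randomized POEM).** The input is $\delta$. Set $\kappa=1/300$, $\tau=\sqrt{6\delta}$ and $\lambda=32\tau/\kappa$. For each online item $v$:

1. Compute $p_v$ from (3) and run the experts on $v$.
2. Call $u$ *eligible* if $y_{v-1}(u)\notin(\kappa,1-\kappa)$ or $\sum_ip_{i,v}z_{i,v}(u)>\lambda$.
3. Start from $b_v=0$. While some eligible neighbor $u$ has no bonus and has $x_v(u)<\tau$ under the current bonuses, set $b_v(u)=\delta$.
4. Accept the highest offer and record the losses (4).

The bonuses and losses are defined through expectations, so they do not depend on the realized ranks. We assume these expectations are evaluated exactly, and make no claim about running time.

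**Theorem 5.1.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0/\Lambda^2$, Algorithm 2 satisfies*
$$\mathbb E[R]\ge(\gamma-\delta)\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb E[R]\ge\Big(\gamma+\frac{\delta}{100}\Big)\max_iR_i-4\Lambda w_{\max}.$$

Theorem 4.2 also applies to this setting after splitting capacities. The optimal margin therefore lies between $\Omega(1/\log^2k)$ and $O(1/\log k)$. We do not close this gap.

## 6 Conclusion

We have shown that the optimal ratio against the best of $k$ experts, for edge-weighted matching with free disposal and large capacities, exceeds $1-1/e$ by $\Theta(1/\log k)$. POEM attains this order deterministically while keeping a nearly optimal guarantee against the offline optimum. A randomized version gives an inverse polylogarithmic margin for vertex weights and unit capacities.

The results are asymptotic, and the constants in our margins are too small to be of practical use. The leading constant, the best dependence on $\delta$, and the exact rate for unit capacities remain open.

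# Appendix

Appendix A proves a lemma about the weights that both algorithms use. Appendices B, C and D prove Theorems 4.1, 4.2 and 5.1. We write $y=y_T$ and $z_i=z_{i,T}$ for the final loads.

## A The Collision Lemma

The total weight of the experts can halve only a limited number of times before every expert has a large loss. Between two halvings, the mixture dominates a fixed measure on the experts of mass at least $1/2$. A fixed measure cannot put much load on a slot while that slot remains unpopular.

**Lemma A.1.** *Let $y_v$ and $z_{i,v}$ be $[0,1]$-valued loads that start at zero and are nondecreasing in $v$. Let $p_v$ be generated by (3) from losses in $[0,\frac43w_{\max}]$. Suppose that numbers $r_{i,v},\alpha_v\ge0$ and sets of slots $F_v$ satisfy:*

*(a) $y_{v-1}>\kappa$ and $\sum_ip_{i,v}z_{i,v}\le\lambda$ on $F_v$;*

*(b) $r_{i,v}\ge\delta\big(\alpha_v-\langle\mathbf 1_{F_v},a_{i,v}\rangle\big)$ for all $i$ and $v$.*

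*Then, for every expert $j$,*
$$\sum_v\ell_{j,v}\ \ge\ \frac12\sum_{v,i}p_{i,v}(\ell_{i,v}-r_{i,v})+\frac\delta4\sum_v\alpha_v-\Lambda\Big(4w_{\max}+\frac{12\delta\lambda Y_T}{\kappa}\Big).$$

*Proof.* Fix a phase with learning rate $\eta$. Until the last paragraph, sums over $v$ are restricted to this phase. Let $W_{i,v}$ be the exponential in (3), and let $Z_v=\sum_iW_{i,v}$. Both are nonincreasing, and $Z$ starts at $k$. Let $Z_{\rm end}$ be the total weight after the last loss of the phase, and put $D=\ln(k/Z_{\rm end})$.

The final weight of expert $j$ is at most $Z_{\rm end}$. Also, $\eta\ell_{i,v}\le2/3$, and $e^{-t}\le1-2t/3$ on $[0,2/3]$. These facts give the standard bounds
$$\sum_v\ell_{j,v}\ge\frac{D-\ln k}{\eta},\qquad\frac D\eta\ge\frac23\sum_{v,i}p_{i,v}\ell_{i,v}.\tag{5}$$

Divide the phase greedily into *epochs*. An epoch that starts at $v_1$ contains all steps $v\ge v_1$ of the phase with $Z_v\ge Z_{v_1}/2$. There are at most $1+D/\ln2\le1+3D/2$ epochs.

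Consider an epoch $E=\{v_1,\dots,v_2\}$, and put $q_i=W_{i,v_2}/Z_{v_1}$. Then $\sum_iq_i\ge1/2$, and $q_i\le p_{i,v}$ for all $v\in E$. Since $r_{i,v}\ge0$, condition (b) gives
$$\sum_{v\in E}\sum_ip_{i,v}r_{i,v}\ \ge\ \frac\delta2\sum_{v\in E}\alpha_v-\delta\int\sum_{v\in E}\mathbf 1_{F_v}\sum_iq_ia_{i,v}\;d\mu.\tag{6}$$

To bound the integrand, fix a slot $s\in\bigcup_{v\in E}F_v$, and let $v^*$ be the last step of $E$ with $s\in F_{v^*}$. By telescoping and (a), the integrand at $s$ is at most
$$\sum_iq_iz_{i,v^*}(s)\le\sum_ip_{i,v^*}z_{i,v^*}(s)\le\lambda.$$
Every such slot has $y_{v_2-1}(s)>\kappa$, so these slots have total measure at most $Y_{v_2-1}/\kappa$. By (3), the term subtracted in (6) is at most $1/(3\eta)$. Summing over the epochs,
$$\sum_{v,i}p_{i,v}r_{i,v}\ge\frac\delta2\sum_v\alpha_v-\frac1{3\eta}-\frac D{2\eta}.\tag{7}$$

Apply the second bound of (5) to three quarters of $D/\eta$, and then use (7):
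$$\frac D\eta\ge\frac12\sum_{v,i}p_{i,v}\ell_{i,v}+\frac D{4\eta}\ge\frac12\sum_{v,i}p_{i,v}(\ell_{i,v}-r_{i,v})+\frac\delta4\sum_v\alpha_v-\frac1{6\eta}.$$
With the first bound of (5), this proves the claimed inequality for one phase, with error at most $\Lambda/\eta$.

Finally, $1/\eta$ at least doubles between phases, and its last value is at most $\max\{2w_{\max},6\delta\lambda Y_T/\kappa\}$. Its sum over the phases is therefore at most $4w_{\max}+12\delta\lambda Y_T/\kappa$. ∎

We will also use the following bound on the cost of bonuses. For $\delta\le1/3$ and any $t\ge0$,
$$\delta\int\min\{y,t\}\,d\mu\le\tfrac13\langle1-z_j,y\rangle+\delta tR_j.\tag{8}$$
It holds because $\min\{y,t\}\le(1-z_j)y+z_jt$ and $\int z_j\,d\mu=R_j$.

## B Proof of Theorem 4.1

We first show that the losses (2) measure slack in the primal-dual analysis. We then apply Lemma A.1 to show that this slack exceeds the cost of the bonuses.

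Loads on $u$ are multiples of $1/c_u$, and full slots have price zero. Hence $\beta_v=\langle P_v,x_v\rangle$. If expert $i$ assigns $v$ to $u$, then $a_{i,v}$ is supported on $\{u\}\times(0,w_{uv}]$ and is at most $1/c_u$. Since POEM maximizes the score,
$$\langle P_v,a_{i,v}\rangle\le\beta_v.\tag{9}$$
In particular $\ell_{i,v}\ge0$. Since $P_v\le\gamma+\delta\le1$ and $\int x_v\,d\mu\le w_{\max}$, we also have $\ell_{i,v}\le\frac43w_{\max}$.

Definition (2), these bounds and the next lemma apply to any assignment in place of expert $i$, including the offline optimum.

**Lemma B.1.** *For every $i$,*
$$\Big(1+\frac1{2c}\Big)R\ \ge\ \gamma R_i+\tfrac13\langle1-z_i,y\rangle+\sum_v\big(\ell_{i,v}-\langle b_v,x_v\rangle\big).$$
*Moreover, $\sum_v\beta_v\ge R/3$.*

*Proof.* On $[0,1]$, define $g(t)=\gamma-h(t)=(e^t-1)/e$ and $H(t)=t-g(t)$. Then $g(0)=0$, $g'\ge1/3$, $H'=h$ and $-1\le H''<0$. We split $R=\int H(y)\,d\mu+\int g(y)\,d\mu$.

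For the first part, $x_v\le1/c$ gives
$$\int H(y)\,d\mu\ge\sum_v\langle h(y_{v-1}),x_v\rangle-\frac R{2c}=\sum_v\big(\beta_v-\langle b_v,x_v\rangle\big)-\frac R{2c}.$$
For the second part, we have $(1-z_i)g(y)\ge(1-z_i)y/3$ at every slot. Summation by parts gives
$$z_i\,g(y)=\sum_v\Big[a_{i,v}\,g(y_v)+z_{i,v-1}\big(g(y_v)-g(y_{v-1})\big)\Big]\ge\sum_v\Big[a_{i,v}\big(\gamma-h(y_{v-1})\big)+\tfrac13z_{i,v-1}x_v\Big].$$
Integrating and adding these bounds proves the first claim.

For the second claim, concavity of $H$ and $H(1)=1/e$ give
$$\sum_v\beta_v\ge\sum_v\langle h(y_{v-1}),x_v\rangle\ge\int H(y)\,d\mu\ge R/e.\qquad∎$$

**Robustness.** Apply Lemma B.1 to the offline optimum. Its losses are nonnegative, and $\sum_v\langle b_v,x_v\rangle\le\delta R$. Since $1/(2c)\le\delta/200$, we obtain $(1+1.005\,\delta)R\ge\gamma\,\mathrm{OPT}$. This implies $R\ge(\gamma-\delta)\mathrm{OPT}$. In particular, $R\ge0.6R_j$ for every expert $j$.

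**Competitiveness against the experts.** We apply Lemma A.1 with
$$\alpha_v=\beta_v,\qquad r_{i,v}=\beta_v-\langle h(y_{v-1}),a_{i,v}\rangle,\qquad F_v=\{\kappa<y_{v-1}<1,\ Q_v<6\delta\}.$$
By (9), $r_{i,v}\ge0$. Condition (a) holds because $\sum_ip_{i,v}z_{i,v}\le Q_v+1/c\le7\delta$ on $F_v$.

For (b), every slot that is not full either has a bonus or belongs to $F_v$. Therefore $\delta P_v\le b_v+\delta\mathbf 1_{F_v}$. Using (9),
$$r_{i,v}=\big(\beta_v-\langle P_v,a_{i,v}\rangle\big)+\langle b_v,a_{i,v}\rangle\ge\delta\big(\beta_v-\langle P_v,a_{i,v}\rangle\big)+\langle b_v,a_{i,v}\rangle\ge\delta\big(\beta_v-\langle\mathbf 1_{F_v},a_{i,v}\rangle\big).$$

We have $\sum_ip_{i,v}(\ell_{i,v}-r_{i,v})=\frac13\langle Q_v,x_v\rangle$. Lemma A.1 and $\sum_v\beta_v\ge R/3$ now yield
$$\sum_v\ell_{j,v}\ge\frac16\sum_v\langle Q_v,x_v\rangle+\frac{\delta R}{12}-4200\Lambda\delta^2R-4\Lambda w_{\max}.\tag{10}$$

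It remains to bound the bonuses. By (1), $b_v\le Q_v/6+\delta\mathbf 1[y_{v-1}\le\kappa]$. The load that a slot receives in steps with $y_{v-1}\le\kappa$ is at most $\min\{y,\kappa+1/c\}\le\min\{y,0.021\}$. By (8),
$$\sum_v\langle b_v,x_v\rangle\le\frac16\sum_v\langle Q_v,x_v\rangle+\tfrac13\langle1-z_j,y\rangle+0.021\,\delta R_j.\tag{11}$$

Substitute (10) and (11) into Lemma B.1, and use $\Lambda\delta\le10^{-6}$:
$$R\ge\gamma R_j+\delta\Big[\Big(\frac1{12}-0.0042-0.005\Big)R-0.021R_j\Big]-4\Lambda w_{\max}.$$
Since $R\ge0.6R_j$, the bracket is at least $R_j/50$. This proves Theorem 4.1. ∎

## C Proof of Theorem 4.2

We start from the familiar layered instance, in which each offline item is offered up to $d$ times in groups of $d$ (compare Kalyanasundaram and Pruhs, 2000). Revealing the correct member of every group, layer by layer, would take $d\log_2d$ bits and hence $d^d$ experts.

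We instead reveal one bit at a time, and offer an item again as soon as it is known to be the wrong choice. A wrong choice is exposed after about two bits on average, so $O(d)$ bits suffice.

The claimed ratio exceeds one for $k<2^{10}$. In that case a single offline item with $c$ unit-weight arrivals suffices. Otherwise, let $d=2^m$ be the largest power of two with $5d\le\log_2k$. Then $d\ge2$ and $d>(\log_2k)/10$.

**The instance.** There are $n=d^{4d}$ offline items of capacity $c$. A *request* to a set of offline items consists of $c$ consecutive online items with weight one to that set and zero elsewhere. Draw a uniformly random string $\zeta\in\{0,1\}^{4d+m}$.

Each offline item has a level and is *free*, *pending* or *claimed*. Initially all are free at level zero. Round $t=1,\dots,4d$ has two parts.

1. For each level $j<d$, divide the free items of level $j$ into groups of $d$, in index order. Label the members of each group by the strings in $\{0,1\}^m$, again in index order. One request to each group arrives, and its members become pending.
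2. Every pending item compares the next unread bit of its label with $\zeta_t$. On a mismatch, it becomes free and its level increases by one. If all $m$ bits have matched, it becomes claimed.

After the last round, each unfinished group claims the member whose label agrees with the remaining bits of $\zeta$. Thus a group formed in round $t$ claims exactly the member labeled $\zeta_t\cdots\zeta_{t+m-1}$. Finally, every unclaimed offline item receives a private request.

A group releases $d/2,d/4,\dots,1$ members in successive rounds, whatever $\zeta$ is. So the number of groups at each level and round does not depend on $\zeta$. By induction on $t$, it is a multiple of $d^{4d-t}$ in round $t$, which shows that all divisions are exact.

**The experts.** There is one expert for each $\zeta'\in\{0,1\}^{4d+m}$. This makes at most $2^{5d}\le k$ experts, and we add duplicates to reach $k$. Expert $\zeta'$ sends each request of round $t$ to the member labeled $\zeta'_t\cdots\zeta'_{t+m-1}$, and sends each private request to its only neighbor. It can identify the round from the arrival index, so it is an online algorithm.

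Expert $\zeta$ sends exactly one request to every offline item. Hence $\max_iR_i=\mathrm{OPT}=cn$.

**The reward of an online algorithm.** The reward is at most $c$ times the number of unclaimed items, plus the amount of the group requests assigned to members that are eventually claimed. Let $\phi=1-1/d$. Each group passes at most $d-1$ items to the next level. Hence there are at most $n\phi^j/d$ groups of level $j$, and at most $n\phi^d$ items reach level $d$.

First consider an item that ends unclaimed below level $d$. It made a comparison in each of the $4d$ rounds and saw fewer than $d$ mismatches. Given the past, each comparison is a fair coin. By Hoeffding's inequality, this event has probability at most
$$\Pr[\mathrm{Bin}(4d,1/2)<d]\le e^{-d/2}.$$
The expected number of unclaimed items is thus at most $n(\phi^d+e^{-d/2})$.

Next consider a member of a level-$j$ group formed in round $t$, and condition on $\zeta_1,\dots,\zeta_{t-1}$. This group claims it with probability $1/d$. Otherwise, it may join a group of level $j+1$ in a later round $t'$, and this event depends only on the bits before $t'$. By backward induction on $j$, it is eventually claimed with probability at most $1-\phi^{d-j}$.

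The input through round $t$, and hence all expert decisions through that round, depend only on $\zeta_1,\dots,\zeta_{t-1}$. So the last bound applies however the algorithm assigns the request. Therefore
$$\frac{\mathbb E[R]}{cn}\le\phi^d+e^{-d/2}+\sum_{j=0}^{d-1}\frac{\phi^j}{d}\big(1-\phi^{d-j}\big)=1-\phi^d+e^{-d/2}.$$
Since $\phi^d\ge(1-1/d)/e$ and $e^{-d/2}\le2/(ed)$, the right side is at most $\gamma+3/(ed)\le\gamma+12/\log_2k$. ∎

## D Proof of Theorem 5.1

The proof follows Appendix B. The new difficulty is that many experts may select the same offline item in a single step.

Write $\bar R=\mathbb E[R]=Y_T$, and keep the notation $Q_v=\sum_ip_{i,v}z_{i,v-1}$. Choose $\delta_0$ so small that every $\delta\le\delta_0/\Lambda^2$ satisfies
$$3\delta\le\tau\le\kappa/4,\qquad6\delta\le\lambda/2,\qquad12\Lambda\lambda/\kappa\le1/120.\tag{12}$$
Ties between offers have probability zero and are ignored.

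### D.1 Slack on One Edge

Fix an offline item $u$, write $w=w_u$, and condition on all ranks except $\xi_u$. Let $\hat\beta_v$ be the winning offer at step $v$. Let $\beta_v^-$ be the winning offer when $u$ is deleted and all bonuses are kept fixed. We use two standard properties of ranking.

First, $\hat\beta_v\ge\beta_v^-$. Indeed, the available set in the original run always contains the available set in the run without $u$. This is preserved at each step, because the original winner either lies outside the smaller set or wins in both runs.

Second, the two runs agree as long as $u$ is unmatched. So $u$ is matched to the first neighbor $v'$ at which its offer exceeds $\beta_{v'}^-$. It follows that there is a threshold $\theta_v\in[0,1]$ such that $u$ is matched by step $v$ exactly when $\xi_u<\theta_v$. A neighbor $v$ is matched to $u$ exactly when
$$\xi_u\ge\theta_{v-1}\quad\text{and}\quad w\big(h(\xi_u)+b_v(u)\big)>\beta_v^-.\tag{13}$$

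We have $h'\le-1/3$. Giving $u$ a bonus at step $v$ therefore lengthens the interval (13) by at most $3\delta$. Giving another item a bonus at that step can only shorten it. So step 3 of Algorithm 2 ends with two properties:

- Every item with a bonus has $x_v(u)\le\tau+3\delta\le2\tau$.
- Every eligible neighbor without a bonus has $x_v(u)\ge\tau$.

**Lemma D.1.** *Suppose that an assignment $i$ first matches $u$ at step $v$. Then:*

1. *$(\beta_v-w_u)^+\le\sigma_{i,v}\le\beta_v$.*
2. *If $u$ is eligible, then $\sigma_{i,v}\ge\delta\beta_v$.*
3. *If $b_v(u)=\delta$, then $\sigma_{i,v}\ge\delta w_u(1-y_v(u))$.*

*Proof.* Since $\int_0^\theta e^{\xi-1}d\xi=\gamma-h(\theta)$, we have $\sigma_{i,v}=\beta_v-w\,\mathbb E[h(\theta_v)]\le\beta_v$. Write
$$\sigma_{i,v}=A+\mathbb E[G],\qquad A=\mathbb E[\hat\beta_v-\beta_v^-]\ge0,\qquad G=\beta_v^--w\,h(\theta_v).$$
If $\theta_v=1$, then $G=\beta_v^-$. If $\theta_v<1$, then ranks just above $\theta_v$ lose at step $v$, so
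$$\beta_v^-\ge w\big(h(\theta_v)+b_v(u)\big).\tag{14}$$
In both cases $G\ge0$. Since $h\le\gamma$, it follows that $G\ge(\beta_v^--\gamma w)^+$. This proves part 1.

Suppose that $b_v(u)=\delta$. When $\theta_v<1$, (14) gives $G\ge\delta w$. Since $\Pr[\theta_v<1]\ge\mathbb E[1-\theta_v]=1-y_v(u)$, part 3 follows. Inequality (14) also gives
$$G\ge\frac{\delta\beta_v^-}{h(\theta_v)+\delta}\ge\delta\beta_v^-,$$
and $G\ge\delta\beta_v^-$ holds when $\theta_v=1$ as well. This proves part 2 when $u$ has a bonus.

Finally, suppose that $u$ is eligible and has no bonus. Let $X$ be the length of the interval (13), so that $\mathbb E[X]=x_v(u)\ge\tau$. On this interval, the offer of $u$ exceeds $\beta_v^-$ and has slope at most $-w/3$. Hence
$$A\ge w\,\mathbb E[X^2]/6\ge w\tau^2/6=\delta w.$$
Using $\beta_v^-\le\gamma w+G$, we conclude that
$$\delta\beta_v\le\delta A+\delta\gamma w+\delta\,\mathbb E[G]\le(\delta+\gamma)A+\mathbb E[G]\le\sigma_{i,v}.\qquad∎$$

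By part 1, the losses (4) lie in $[0,\frac43w_{\max}]$.

### D.2 Total Reward

When $v$ is matched to $u$, its reward splits as $w_u=\hat\beta_v+w_ue^{\xi_u-1}-w_ub_v(u)$. Sum this over the matching and take expectations.

Fix an assignment $i$. If we match $u$ no later than $i$ does, the middle term is counted in $\sigma_{i,v}$. For all other matches, we use $e^{\xi_u-1}\ge1/3$. This gives
$$\bar R\ge\gamma R_i+\tfrac13\langle1-z_i,y\rangle+\sum_v\big(\ell_{i,v}-\langle b_v,x_v\rangle\big).\tag{15}$$
Applied to the offline optimum, (15) yields $(1+\delta)\bar R\ge\gamma\,\mathrm{OPT}$. This proves the first claim of the theorem, and implies $\bar R\ge0.6R_j$ for all $j$.

Given the other ranks, the expected winning offers of $u$ total at least $w_uH(\theta_T)\ge w_u\theta_T/3$, with $H$ as in Lemma B.1. Hence $\sum_v\beta_v\ge\bar R/3$.

Now apply Lemma A.1 with $r_{i,v}=\sigma_{i,v}/2$ and $\alpha_v=\beta_v/2$, taking $F_v$ to be the set of ineligible items. Condition (a) holds by definition. Condition (b) follows from part 1 of Lemma D.1 if the expert's new item is in $F_v$, and from part 2 if it is eligible. If the expert has no new item, (b) is immediate. Using (12), we obtain
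$$\sum_v\ell_{j,v}\ge\frac16\sum_v\langle Q_v,x_v\rangle+\frac14\sum_{v,i}p_{i,v}\sigma_{i,v}+\Big(\frac1{24}-\frac1{120}\Big)\delta\bar R-4\Lambda w_{\max}.\tag{16}$$

It remains to pay the cost $\delta w_ux_v(u)$ of each bonus. There are three cases.

**Case 1: $y_{v-1}(u)\notin(\kappa,1-\kappa)$.** Since $x_v(u)\le2\tau\le\kappa$, the load that $u$ receives over all such steps is at most $\min\{y(u),3\kappa\}$. By (8), these bonuses cost at most $\frac13\langle1-z_j,y\rangle+\delta R_j/100$ in total.

**Case 2: $Q_v(u)\ge6\delta$.** The cost is at most $w_uQ_v(u)x_v(u)/6$, which the first sum in (16) pays.

**Case 3: neither of the above.** Since $u$ is eligible, the experts that first match $u$ at step $v$ have total $p_v$-mass at least $\lambda-6\delta\ge\lambda/2$. Also, $1-y_v(u)\ge\kappa-2\tau\ge\kappa/2$. By part 3 of Lemma D.1, these experts contribute at least
$$\frac14\cdot\frac\lambda2\cdot\frac{\delta w_u\kappa}2=2\tau\delta w_u\ge\delta w_ux_v(u)$$
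to the second sum in (16). At a given step, different items $u$ involve disjoint sets of experts, so no contribution is used twice.

Combining the three cases with (15) and (16) gives
$$\bar R\ge\gamma R_j+\frac{\delta\bar R}{30}-\frac{\delta R_j}{100}-4\Lambda w_{\max}\ge\Big(\gamma+\frac\delta{100}\Big)R_j-4\Lambda w_{\max}.$$
This proves Theorem 5.1. ∎
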